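# A SHORT DERIVATION OF THE BLOCK LIKELIHOOD EFFECTIVE SAMPLE SIZES UNDER THE AR(1) MODEL

Claude

*Autonomous unpublished manuscript*

*Abstract*: Mukerjee (2021) found closed forms, under the AR(1) model, for the effective sample sizes of block likelihood inference with row-wise and with column-wise blocks. We give a simpler, self-contained proof of this theorem. For column-wise blocks, which account for most of the original work, we read the weights of the estimator of the mean in time order rather than block by block. Their exponentially weighted running averages can then be written down at sight, and the formula follows from one geometric series. The same argument covers column-wise blocks of unequal size.

*Key words*: AR(1) model; block likelihood; exponential smoothing; Godambe information.

## 1. Introduction

An effective sample size states how many independent observations a correlated sample is worth. The idea comes from survey sampling (Kish, 1965). For a Gaussian random field with constant mean, Vallejos and Osorio (2014) based it on Fisher information, and there are now versions for spatial regression (Acosta and Vallejos, 2018) and functional data (Alegría et al., 2026). Acosta et al. (2021) gave a version based on Godambe information and suited to block likelihood, in which the data are split into blocks that are treated as independent. We denote it by $\mathrm{ESS}_B$.

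Our starting point is Theorem 1 of Mukerjee (2021). It evaluates $\mathrm{ESS}_B$ under the AR(1) model for row-wise (RW) blocks of consecutive points, considered earlier by Acosta et al. (2021), and for column-wise (CW) blocks of interleaved points. The only proof known to us is the original one. Its CW part expands the contribution of each pair of blocks into three bilinear forms and sums each form over all pairs. The three results are then combined by a long algebraic reduction, which is not displayed there.

We show that the expansion, the three double sums and the reduction can all be avoided. In time order, the CW weights form three constant stretches, and their running average stays fixed throughout the middle one. This observation gives the formula directly. Section 2 sets up the weights, Section 3 states the theorem and compares the two arguments, and Section 4 concludes. The theorem is proved in full in the appendix.

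## 2. Preliminaries

Let $X_1,\ldots,X_n$ be jointly Gaussian with a common mean, a common variance and the AR(1) correlation matrix $R=(\rho^{|i-j|})$, where $0\le\rho<1$ and $0^0=1$. This matrix is positive definite. Write $\mathbf 1$ for a column of ones of the appropriate order and $T$ for transpose.

A blocking is a partition $\{B_1,\ldots,B_m\}$ of $\{1,\ldots,n\}$. Let $R_{uv}$ be the submatrix of $R$ with rows in $B_u$ and columns in $B_v$. The definition of Acosta et al. (2021) is

$$\mathrm{ESS}_B=\frac{(\sum_{u}\lambda_{uu})^2}{\sum_{u}\sum_{v}\lambda_{uv}},\qquad \lambda_{uv}=\mathbf 1^TR_{uu}^{-1}R_{uv}R_{vv}^{-1}\mathbf 1. \tag{1}$$

Let $w=(w_1,\ldots,w_n)^T$ be the vector whose subvector on each $B_u$ is $R_{uu}^{-1}\mathbf 1$. That is,

$$\sum_{j\in B_u}\rho^{|i-j|}w_j=1\qquad\text{for every } i\in B_u. \tag{2}$$

Up to normalization, $w_i$ is the weight of $X_i$ in the block likelihood estimator of the mean. We have $\lambda_{uv}=\sum_{i\in B_u}\sum_{j\in B_v}\rho^{|i-j|}w_iw_j$ and $\lambda_{uu}=\sum_{i\in B_u}w_i$, so that

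$$\mathrm{ESS}_B=\frac{(\mathbf 1^Tw)^2}{w^TRw}. \tag{3}$$

This ratio is unchanged when $w$ is rescaled.

**Proposition 1**. *Suppose each block is an arithmetic progression with step $d$ and at least two terms, and put $h=\rho^d$. Then*

(a) *$(1+h)w_i$ equals $1$ if $i$ is first or last in its block, and $1-h$ otherwise;*

(b) $(1+h)\mathbf 1^Tw=n(1-h)+2mh$.

*Proof.* Number the members of a block $1,\ldots,a$ in increasing order, so that $R_{uu}=(h^{|i-j|})$. Let $y=(1,1-h,\ldots,1-h,1)^T$. For $i>1$, telescoping gives

$$\sum_{j<i}h^{i-j}y_j=h^{i-1}+\sum_{k=1}^{i-2}(h^k-h^{k+1})=h.$$

By symmetry, $\sum_{j>i}h^{j-i}y_j=h$ for $i<a$. Thus $R_{uu}y$ has end entries $1+h$ and interior entries $h+(1-h)+h=1+h$, which proves (a). Summing over the $m$ blocks gives (b). □

These weights are known; see Proposition 1 of Mukerjee (2021). The proof is included to keep the note self-contained.

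## 3. Row- and column-wise blockings

*3.1. The closed forms*

Let $n=mb$. The RW and CW blockings consist, respectively, of the blocks

$$B_u^{\rm row}=\{(u-1)b+1,\ldots,ub\},\qquad B_u^{\rm col}=\{u,u+m,\ldots,u+(b-1)m\},\qquad u=1,\ldots,m.$$

Denote the corresponding values of (1) by $\mathrm{ESS}_{\rm row}$ and $\mathrm{ESS}_{\rm col}$. For $b\ge2$, Proposition 1 applies to both blockings, with $h=\rho$ and $h=\rho^m$ respectively.

**Theorem 1** (Mukerjee, 2021). *For $n=mb$ with $m\ge1$ and $b\ge2$, and for every $0\le\rho<1$,*

$$\mathrm{ESS}_{\rm row}=\frac{\{n(1-\rho)+2m\rho\}^2}{(1+\rho)\left[n(1-\rho)+2m\rho+\dfrac{2\rho(1+\rho)}{1-\rho^b}\left(m-\dfrac{1-\rho^n}{1-\rho^b}\right)\right]}, \tag{4}$$

$$\mathrm{ESS}_{\rm col}=\frac{\{n(1-\rho^m)+2m\rho^m\}^2(1-\rho)^2}{(1-\rho^2)\{(n-2m)(1-\rho^m)^2+2m\}-2\rho(1-\rho^{2m})}. \tag{5}$$

This includes the range $3\le b<n$ of the original statement, as well as the cases $b=2$ and $b=n$ noted in Remark 2 of that paper.

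**Remark 1**. Our proof of (5) uses the familiar recursion of exponential smoothing. Such recursions are standard in fast computation with exponential covariance matrices; see Rybicki and Press (1995) and Ambikasaran (2014). What we add is that, on the CW weights, the recursion reaches $1-\rho^m$ exactly when the weights drop to that value. It therefore stands still for $n-2m$ steps and then resumes. This explains why $n$ occurs in no exponent in (5), although it does in each of the three sums (A.9)–(A.11) of Mukerjee (2021).

**Remark 2**. For (4) we keep Mukerjee's observation that the off-diagonal submatrices $R_{uv}$ factorize. We read both resulting factors off (2), so that neither negative powers of $\rho$ nor a formula for $\mathbf 1^TR\mathbf 1$ is needed.

*3.2. Blocks of unequal size*

When $m$ does not divide $n$, Mukerjee (2021, Subsection 4.3) takes the CW blocks to be the residue classes modulo $m$ in $\{1,\ldots,n\}$, and studies them numerically. If $n\ge2m$, each class has at least two members, the first members are $1,\ldots,m$, and the last members are $n-m+1,\ldots,n$. These facts and Proposition 1 are all that part (b) of the proof uses about the blocks. Hence (5) holds for every $n\ge2m$.

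## 4. Concluding remarks

Interleaved blocks are awkward to handle in pairs, but by (3) they matter only through their combined weight vector. For CW blocking that vector is simple enough to be dealt with in one pass. Mukerjee's conjecture that $\mathrm{ESS}_{\rm col}>\mathrm{ESS}_{\rm row}$ for $3\le b<n$ and $0<\rho<1$ is a separate question, which we have not addressed.

## Appendix

*Proof of Theorem* 1.

(a) *RW blocking.* For $u<v$, let $e=ub$ be the last member of block $u$ and $f=(v-1)b+1$ the first member of block $v$. Splitting $j-i$ as $(e-i)+(f-e)+(j-f)$, and applying (2) at $e$ and at $f$, we get

$$\lambda_{uv}=\Big(\sum_{i\in B_u^{\rm row}}\rho^{e-i}w_i\Big)\,\rho^{f-e}\,\Big(\sum_{j\in B_v^{\rm row}}\rho^{j-f}w_j\Big)=\rho^{f-e}=\rho^{1+(v-u-1)b}.$$

Summing first over $u<v$ and then over $v$ gives

$$w^TRw-\mathbf 1^Tw=2\sum_{u<v}\lambda_{uv}=2\rho\sum_{v=1}^m\frac{1-\rho^{(v-1)b}}{1-\rho^b}=\frac{2\rho}{1-\rho^b}\left(m-\frac{1-\rho^n}{1-\rho^b}\right).$$

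By Proposition 1(b), $\mathbf 1^Tw=\{n(1-\rho)+2m\rho\}/(1+\rho)$, and so (3) is (4).

(b) *CW blocking.* Put $z=(1+\rho^m)w$. The blocks begin at $1,\ldots,m$ and end at $n-m+1,\ldots,n$. By Proposition 1(a), $z_i=1$ at these $2m$ outer indices, and $z_i=1-\rho^m$ at the $n-2m$ middle indices, if there are any. Define the running averages

$$s_0=0,\qquad s_i=(1-\rho)\sum_{j\le i}\rho^{i-j}z_j=\rho s_{i-1}+(1-\rho)z_i .$$

A step with $z_i=1$ takes the value $1-\rho^k$ to $1-\rho^{k+1}$, while a step with $z_i=s_{i-1}$ changes nothing. Starting from $s_0=1-\rho^0$, we therefore have

$$\begin{array}{c|c|c|c}
 & \text{first } m \text{ indices} & \text{middle } n-2m \text{ indices} & \text{last } m \text{ indices}\\ \hline
z_i & 1 & 1-\rho^m & 1\\
s_i & 1-\rho,\ \ldots,\ 1-\rho^m & 1-\rho^m & 1-\rho^{m+1},\ \ldots,\ 1-\rho^{2m}
\end{array}$$

By symmetry, $z^TRz$ is twice the sum of its terms with $j\le i$, less its diagonal terms. Reading the middle and outer indices from the table,

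$$\begin{aligned}
(1-\rho)\,z^TRz&=\sum_{i=1}^n z_i\{2s_i-(1-\rho)z_i\}\\
&=(n-2m)(1+\rho)(1-\rho^m)^2+\sum_{k=1}^{2m}(1+\rho-2\rho^k)\\
&=(1+\rho)\{(n-2m)(1-\rho^m)^2+2m\}-\frac{2\rho(1-\rho^{2m})}{1-\rho}.
\end{aligned}$$

By Proposition 1(b), $\mathbf 1^Tz=n(1-\rho^m)+2m\rho^m$, and so (3), with $z$ in place of $w$, is (5). □
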